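\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UCB}{\mathrm{UCB}}

\title{A Second-Moment Regret Analysis of\\ Causal UCB and Causal Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the main theorem of \citet{lu2020}: causal UCB has regret $\tilde O(\sqrt{k^nT})$ when the reward has $n$ observed parents with $k$ values each. The possible errors of the algorithm's indices form a table that does not depend on the policy, and no cell of this table is used twice. Cauchy--Schwarz therefore bounds the regret by two sums of second moments, and each moment takes one line to estimate. The proof needs no confidence event, no martingale inequality and no bound on the upper tail of the noise beyond its variance. It gives the explicit bound $(4\log T+5)\sqrt{k^nT}$, and it also proves the companion Bayesian bound for causal Thompson Sampling.
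\end{abstract}

\section{INTRODUCTION}

A bandit learner repeatedly chooses an action and sees only the outcome of that choice. In a causal bandit \citep{lattimore2016}, the actions are interventions on a causal graph. There may be exponentially many of them, so guarantees that grow with the number of actions are of little use.

An intervention, however, reaches the reward only through the reward's parents. Suppose that these $n$ parents take $k$ values each, that they are observed, and that their law under every intervention is known. \citet{lu2020} introduced causal UCB (C-UCB) and causal Thompson Sampling (C-TS) for this setting. Their main theorem bounds the regret of C-UCB over $T$ rounds by $\tilde O(\sqrt{k^nT})$, whatever the number of interventions. Their second theorem gives the same bound on the Bayesian regret of C-TS.

Their proof first shows that all estimates are accurate at all times with high probability, and then follows the algorithm on that event. We show that this event is unnecessary.

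\subsection{OUR CONTRIBUTIONS}

We prove Theorems 1 and 2 of \citet{lu2020} by one argument, with the algorithms and their tuning unchanged. Let $D_{z,s}$ be the amount by which the index of parent configuration $z$ exceeds its true mean after $s$ observations. Let $D^-$ be the negative part of this table and $\|\cdot\|$ the Euclidean norm. We show that
\[
\E[R_T]\le\sqrt{T\,\E\|D\|^2}+T\sqrt{\E\|D^-\|^2}.
\]
The right side involves only averages of fixed numbers of independent variables, and evaluating it finishes the proof. The complete argument is Appendix~\ref{app:ucb}. It invokes no earlier bandit result.

The resulting bound has order $\sqrt{k^nT}\log T$, whereas the original proof gives $\sqrt{k^nT}\log^{3/2}T$. A few optional lines improve it to $8\sqrt{k^nT\log T}$. Because the argument uses less about the noise, it also covers nonnegative heavy-tailed rewards.

\subsection{RELATED WORK}

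The proof of \citet{lu2020} has five steps:
\begin{enumerate}
\item[(i)] build a two-sided confidence event from tail bounds and a union bound;
\item[(ii)] bound the regret separately when that event fails;
\item[(iii)] compare the indices of the chosen action and the optimal action;
\item[(iv)] pass from parent probabilities to observed parents by Azuma's inequality;
\item[(v)] sum the confidence widths along the realized counts and apply Cauchy--Schwarz.
\end{enumerate}
\citet{bilodeau2022} refined the bound and extended it to conditionally benign environments, and \citet{liu2024} gave an anytime high-probability version. Both also work on confidence events.

For expected regret, step (iv) needs only the tower property. \citet{liu2023} use this observation for probabilistically triggered arms and call it triggering probability equivalence. The five steps with that substitution form the simplest earlier proof we know of. We keep (iii) and the tower property. We replace (i), (ii) and (v) by Cauchy--Schwarz over the table and two moment estimates.

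The individual tools are known. Drawing the noise in advance is the reward-stack model of \citet[Section 4.6]{lattimore2020}, which is also the usual way to justify (i) at adaptive sample sizes. Sums over such a stack are used to count pulls in gap-dependent analyses of UCB. The regret decomposition and its transfer to Thompson Sampling are due to \citet{russo2014}. They and \citet{bubeck2013} also bound failures of optimism in expectation. Our estimate of $D^-$ is of that kind, and does the work of a one-sided Chernoff and union bound. Cauchy--Schwarz over rounds is familiar from linear bandits \citep{abbasi2011}, where it is applied to confidence widths. The step we have not seen elsewhere is to apply it to the index errors themselves and then enlarge the sum to the whole table.

Other algorithms for this feedback model are analyzed by \citet{eldowa2024} and \citet{drazkowski2026}. The latter obtain a bound without logarithmic factors for bounded losses. Those guarantees do not bound the regret of C-UCB or C-TS.

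\section{PROBLEM SETUP}

Let $\mathcal A$ be a finite set of interventions. Let $\mathcal Z$ be the set of configurations of the reward's parents that some intervention can produce, and put $K=|\mathcal Z|\le k^n$. The learner knows the probability $P(z|a)$ of configuration $z$ under action $a$.

In round $t$ the learner chooses $a_t$ and observes $Z_t\sim P(\cdot|a_t)$ and $Y_t=\mu_{Z_t}+\epsilon$. The noise $\epsilon$ is a fresh draw from a law that depends only on $Z_t$. It has mean zero and is $1$-subgaussian, meaning that $\E e^{\lambda\epsilon}\le e^{\lambda^2/2}$ for all real $\lambda$. Expanding at $\lambda=0$ shows that $\E\epsilon^2\le1$. Write
\[
\mu_a=\sum_zP(z|a)\mu_z,\qquad R_T=\sum_{t=1}^T(\mu_{a^*}-\mu_{a_t}),
\]
where $a^*$ maximizes $\mu_a$. All ties are broken by a fixed order on $\mathcal A$. Throughout,
\[
T\ge2,\qquad\delta=1/T^2,\qquad\beta=\sqrt{2\log(1/\delta)}=2\sqrt{\log T}>1 .
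\]

\textbf{Frequentist and Bayesian Regret:} For fixed reward laws $\omega$ we bound $\E[R_T]$. The Bayesian regret $BR_T$ is the average of this quantity over a prior $\omega\sim Q$.

\textbf{Scale of the Means:} We use the condition
\begin{equation}\label{eq:scale}
|\mu_z|\le\beta\quad\text{for all }z\in\mathcal Z .
\end{equation}
It holds for all $T\ge2$ if the $\mu_z$ lie in $[0,1]$. It holds in every instance once $T$ is large, which is the regime of the original proof. That proof needs it too, since its confidence event at $t=1$ is exactly \eqref{eq:scale}.

\section{REGRET OF CAUSAL BANDIT ALGORITHMS}

We recall each algorithm and state its guarantee. The proofs are in Appendix~\ref{app}.

\subsection{CAUSAL UCB (C-UCB)}

Let $T_z(t)$ count the occurrences of $z$ in the first $t$ rounds. Let $\hat\mu_z(t)$ be the average reward in those rounds, or $0$ if there are none. Define
\[
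\UCB_a(t)=\sum_zP(z|a)\left(\hat\mu_z(t)+\frac{\beta}{\sqrt{1\vee T_z(t)}}\right).
\]
In round $t$, C-UCB plays an action that maximizes $\UCB_a(t-1)$.

\begin{thm}[Regret of C-UCB; Theorem 1 of \citealp{lu2020}]\label{thm:ucb}
Whenever \eqref{eq:scale} holds, and hence in every instance for all large $T$, C-UCB satisfies
\[
\E[R_T]\le(4\log T+5)\sqrt{k^nT}.
\]
\end{thm}

\subsection{CAUSAL TS (C-TS)}

In round $t$, C-TS draws a vector $\theta(t)$ from the posterior of $(\mu_z)_z$ and plays an action that maximizes $\sum_zP(z|a)\theta_z(t)$. \citet{lu2020} give two versions.
\begin{itemize}
\item In the Beta version, the $\mu_z$ have independent uniform priors on $[0,1]$. Each reward lies in $[0,1]$ and is replaced by a Bernoulli draw with that success probability.
\item In the Gaussian version, the $\mu_z$ have independent $\mathcal N(0,1)$ priors and the noise is $\mathcal N(0,1)$.
\end{itemize}
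As in the original proof (its equation (1)), the posterior sampled by the algorithm is the true posterior under $Q$.

\begin{thm}[Bayesian Regret of C-TS; Theorem 2 of \citealp{lu2020}]\label{thm:ts}
Both versions of C-TS satisfy
\[
BR_T\le(4\log T+5)\sqrt{k^nT}.
\]
So does C-TS under any prior for which \eqref{eq:scale} holds almost surely.
\end{thm}

\subsection{TWO BY-PRODUCTS}

Neither of the following statements is needed for the theorems.

\begin{cor}[Sharper Logarithm]\label{cor:log}
Theorems~\ref{thm:ucb} and~\ref{thm:ts} also hold with the bound $8\sqrt{k^nT\log T}$.
\end{cor}

\begin{cor}[Heavy Upper Tails]\label{cor:heavy}
Instead of subgaussian noise, assume that $Y\ge0$ and $\E[Y^2\mid z]\le1$ for every $z$. Then the bound of Theorem~\ref{thm:ucb} holds for all $T\ge2$.
\end{cor}

\textbf{Remark:} Corollary~\ref{cor:heavy} shows that the proof does not rely on the confidence event even implicitly. Let $Y=2\beta$ with probability $1/(4\beta^2)$, and $Y=0$ otherwise. The first reward alone then breaks that event with probability $1/(16\log T)$. Step (ii) would charge regret of order $T/\log T$ for this.

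\section{LOWER BOUNDS OUTSIDE THE MODEL}

We have made explicit two conditions that the original proofs use: the scale of the means, and the match between $Q$ and the sampler. Neither can simply be deleted.

\begin{claim}\label{claim}
There are noiseless instances with all $\mu_a\in[0,1]$ that show the following.
\begin{enumerate}
\item[(a)] Without \eqref{eq:scale}, C-UCB can have $\E[R_T]\ge(T-1)/2$ with $K=3$.
\item[(b)] If $Q$ is unrelated to the sampler's prior, Gaussian C-TS can have $BR_T\ge cT$ at $T=(K-1)^2$, for every $K\ge3$ and an absolute constant $c>0$.
\end{enumerate}
\end{claim}

The mechanism in (b) is the one that \citet{zhang2021} identified for combinatorial Thompson Sampling.

\section{DISCUSSION \& FUTURE WORK}

The regret bounds for C-UCB and C-TS follow from two second moments of a table fixed before play begins. We have not treated the linear extension or the lower bound for standard UCB in \citet{lu2020}.

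\textbf{High-probability bounds:} Like the two original theorems, ours concern expected regret. They do not replace the high-probability guarantees of \citet{liu2024}.

\textbf{Linear rewards:} The error of a least-squares index depends on the whole design rather than on one count. It would be interesting to find a substitute for the table in that setting.

\appendix
\section{Proofs of the Theorems}\label{app}

We write $x^-=\max(-x,0)$, applied entrywise to tables, and $\|D\|^2=\sum_{z,s}D_{z,s}^2$.

\subsection{Proof of Theorem~\ref{thm:ucb} (C-UCB)}\label{app:ucb}

\begin{proof}
\textbf{The table.} Draw independent noise variables $\epsilon_{z,1},\dots,\epsilon_{z,T}$ for each $z$ in advance, and give the $i$th occurrence of $z$ the reward $\mu_z+\epsilon_{z,i}$. Each $Z_t$ is still drawn with fresh randomness. Every round reads an unread noise variable, so the law of the interaction is unchanged. For $z\in\mathcal Z$ and $0\le s<T$, put
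\[
D_{z,s}=\frac{\beta+\xi_{z,s}}{\sqrt{1\vee s}},\qquad\text{where}\quad
\xi_{z,0}=-\mu_z,\quad
\xi_{z,s}=\frac{\epsilon_{z,1}+\dots+\epsilon_{z,s}}{\sqrt s}\quad(s\ge1).
\]
By the definition of the index, every action $a$ satisfies
\begin{equation}\label{eq:index}
\UCB_a(t-1)-\mu_a=\sum_zP(z|a)\,D_{z,T_z(t-1)}.
\end{equation}

\textbf{No cell is used twice.} Let $c_t=(Z_t,T_{Z_t}(t-1))$. For $a=a_t$, the right side of \eqref{eq:index} is the conditional mean of $D_{c_t}$ given the table, the past and $a_t$. For $a=a^*$, it is an average of entries of $D$, so it is at least $-\|D^-\|$. The choice of $a_t$ gives
\begin{equation}\label{eq:greedy}
\E[\UCB_{a^*}(t-1)]\le\E[\UCB_{a_t}(t-1)],
\end{equation}
and therefore
\begin{equation}\label{eq:round}
\E[\mu_{a^*}-\mu_{a_t}]\le\E[D_{c_t}]+\E\|D^-\|.
\end{equation}
The cells $c_1,\dots,c_T$ are distinct, because observing $z$ increases its count. Hence $\sum_tD_{c_t}\le\sqrt T\,\|D\|$ by Cauchy--Schwarz. Summing \eqref{eq:round} and using $\E X\le\sqrt{\E X^2}$, we get
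\begin{equation}\label{eq:main}
\E[R_T]\le\sqrt{T\,\E\|D\|^2}+T\sqrt{\E\|D^-\|^2}.
\end{equation}

\textbf{Two moments.} For $s\ge1$, independence makes $\xi=\xi_{z,s}$ mean zero and $1$-subgaussian. Also $(x^-)^2\le e^{-\beta x}$ for all $x$, since $\beta>1$ and $y^2\le e^y$ for $y\ge0$. Thus
\begin{equation}\label{eq:moments}
\E(\beta+\xi)^2\le\beta^2+1\le4\beta^2,\qquad
\E\big((\beta+\xi)^-\big)^2\le\E e^{-\beta(\beta+\xi)}\le e^{-\beta^2/2}=T^{-2}.
\end{equation}
The bounds $4\beta^2$ and $T^{-2}$ also hold for $s=0$, because $0\le\beta+\xi_{z,0}\le2\beta$ by \eqref{eq:scale}. Now sum over the $KT$ cells, using $\sum_{s<T}1/(1\vee s)\le2+\log T$:
\[
\E\|D\|^2\le4\beta^2K(2+\log T)\le16K(1+\log T)^2,\qquad\E\|D^-\|^2\le K/T .
\]
Substituting into \eqref{eq:main} gives $\E[R_T]\le(4\log T+5)\sqrt{KT}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ts} (C-TS)}

\begin{proof}
In the Beta version, regard the Bernoulli draws as the rewards. This preserves all means, and their noise is $1$-subgaussian by Hoeffding's lemma. Draw $\omega\sim Q$ first and then the table, and let expectations include $\omega$. The indices $\UCB_a$ now serve only in the analysis.

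Appendix~\ref{app:ucb} used the policy only through \eqref{eq:greedy}. Given the history before round $t$, the vectors $\theta(t)$ and $(\mu_z)_z$ have the same law, and so do the actions $a_t$ and $a^*$ that they determine. The indices are functions of that history, so \eqref{eq:greedy} holds with equality.

For $s\ge1$, \eqref{eq:moments} holds given $\omega$, and hence on average. For $s=0$, the same two bounds follow from \eqref{eq:scale} as before, which covers the Beta version. In the Gaussian version $\xi_{z,0}\sim\mathcal N(0,1)$, so \eqref{eq:moments} applies to it directly. The rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:log}}

\begin{proof}
In $\sum_tD_{c_t}$, separate the terms containing $\beta$ from those containing $\xi$. Since $\sum_{s<m}(1\vee s)^{-1/2}\le2\sqrt m$, the former add up to at most $2\beta\sum_z\sqrt{T_z(T)}\le2\beta\sqrt{KT}$. For the latter, apply Cauchy--Schwarz to the table $\xi_{z,s}/\sqrt{1\vee s}$. Its expected squared norm is at most $K(\beta^2+1+\log T)=K(1+5\log T)$. Summing \eqref{eq:round} now gives
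\[
\E[R_T]\le\left(4\sqrt{\log T}+\sqrt{1+5\log T}+1\right)\sqrt{KT}\le8\sqrt{KT\log T},
\]
where the last step uses $\log T\ge\log2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:heavy}}

\begin{proof}
Here $\mu_z\in[0,1]$, so \eqref{eq:scale} holds. The estimates \eqref{eq:moments} need only that the centered noise satisfies $\E\epsilon^2\le1$ and $\E e^{-\lambda\epsilon}\le e^{\lambda^2/2}$ for $\lambda\ge0$. The first is immediate. The second is classical \citep{maurer2003}: since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E[e^{-\lambda Y}\mid z]\le1-\lambda\mu_z+\lambda^2/2\le e^{-\lambda\mu_z+\lambda^2/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{claim}}

\begin{proof}
(a) Action 1 always produces a configuration with reward $0$. Action 2 produces one of two others with equal probability, with rewards $2\beta+2$ and $-2\beta$. The action means are $0$ and $1$. If the first pull of action 2 returns $-2\beta$, its index becomes $0$, while the index of action 1 is always positive. So with probability at least $1/2$, action 2 is pulled at most once.

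(b) Put $m=K-1$ and $T=m^2$, and let $Q$ be the point mass on the following instance. Action 1 always produces a configuration with reward $1/2$. Action 2 is uniform on the other $m$ configurations, each with reward $1$.

After $s$ pulls of action 1 and none of action 2, the difference of their sampled scores is Gaussian with mean $s/(2s+2)$ and variance $1/(s+1)+1/m$. Let $q_s$ be the probability that action 2 is chosen next. Then $q_s\le1/2$. For $s\ge1$ the mean is at least $1/4$ and the variance is at most $2/\min(s,m)$, so $q_s\le e^{-\min(s,m)/64}$. Thus $\sum_{s<T}q_s\le C$ for an absolute constant $C$. Action 2 is never played with probability $\prod_{s<T}(1-q_s)\ge4^{-C}$, and in that case $R_T=T/2$.
\end{proof}

\end{document}
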